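# Modular H∞ Filtering of Lipschitz Differential-Algebraic Networks: Centralized LMI Performance and Its Price in Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential-algebraic models are assembled from components, whereas their $H_\infty$ filters are usually obtained from a linear matrix inequality (LMI) for the whole model. We show that the filter can be assembled in the same way as the plant. Each component receives an explicit descriptor block that depends only on that component and on a few common scalars. The blocks are wired by $N$ copies of the plant's connection matrix and $N$ copies of its transpose. Suppose that the centralized LMI, with fixed multipliers for the Lipschitz nonlinearities and a disc pole constraint of parameter $\theta\in(0,1)$, has a normalized solution of condition number at most $c$. If $c\theta^N\le 1-\theta$, the assembled filter has the same attenuation level and admissible Lipschitz constant, for every network size and topology. Conversely, consider linear time-invariant blocks of any order, designed from the same information and wired with $N$ transposed copies. Their worst-case level on this class is at least $\sqrt{c\theta^N/8}$ times the centralized one. The least number of transposed copies in this architecture is therefore $\ln c/\ln(1/\theta)$, up to an additive term bounded in terms of $\theta$ alone.

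*Keywords:* Nonlinear $H_\infty$ Filtering, Descriptor Systems, Modular Design, Limited Model Information, Fundamental Limitations

## 1 Introduction

Physical modeling tools produce differential-algebraic equations (DAEs) because they are object oriented. Each component contributes its own equations, and each connection contributes an algebraic constraint. Abbaszadeh [1] argued that filters should be designed directly on such models. He proposed LMIs for a descriptor filter of a Lipschitz plant that maximize the admissible Lipschitz constant. Later work covers broader classes of DAEs and nonlinearities [2, 3].

These designs keep the descriptor form but lose the component structure. The gains are in general dense, they depend on the entire model, and they must be recomputed when one component changes. We ask whether a library of components can come with a library of filter blocks, so that connecting the plant also connects a filter as good as the centralized one.

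**Three requirements of a modular design.**

- **Locality:** A block is built from its own component, without knowledge of the other components or of the topology.
- **Performance:** The assembled filter attains the level and the Lipschitz constant certified by the centralized LMI.
- **Scalability:** The number of signals per connection does not grow with the network.

Earlier approaches meet some of these requirements. The syntheses in [4, 5] preserve the interconnection, but they use network-wide data and structured certificates, which are conservative. Optimal gains decay in space and can be truncated [6, 7], but they must first be computed globally. Plug-and-play filters rely on a weak-coupling condition [8], and closed-form $H_\infty$ designs exist for special plants [9]. For static state feedback, designing from local data costs a factor bounded away from one [10, 11].

The closest ideas come from receding-horizon methods. Distributed predictive control without a terminal cost avoids a global Riccati equation [12]. Discounted moving-horizon estimators are robustly stable once the horizon exceeds a multiple of the logarithm of a condition number [13], although with a larger gain bound. We borrow exponential discounting and the device of shifting an optimal horizon from this literature. We also use indefinite least squares [14] and wave variables [15].

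We prove two results. Theorem 1 meets all three requirements, with no loss in the attenuation level. The plant may be unstable, its mass matrix singular, and its certificate dense. The certificate appears only in the proof. Theorem 2 shows that the number of channels used is optimal up to an additive term, among linear time-invariant blocks of arbitrary order. To our knowledge, neither the lossless construction nor a matching lower bound was known.

Section 2 states the problem. Section 3 constructs the filter, and Section 4 proves the lower bound. Section 5 gives an example, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean norm and $|a|_\Pi^2=a^*\Pi a$. A network consists of finitely many components

$$
(\Sigma_i):\quad
\begin{aligned}
U_i\tfrac{d}{dt}(V_ix_i)&=A_ix_i+G_i\varphi_i+B_iw_i+F_ip_i,\\
y_i&=C_ix_i+\bar G_i\varphi_i+D_iw_i,\\
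z_i&=L_ix_i,\qquad q_i=K_ix_i,\qquad \varphi_i=\Phi_i(H_ix_i,u_i),
\end{aligned}
\tag{1}
$$

joined by the connection equations

$$p=\Gamma q. \tag{2}$$

Here $w_i$ is a disturbance, $u_i$ a known input, $y_i$ the measurement and $z_i$ the signal to be estimated. The port variables are $p_i$ and $q_i$. The mass matrix $\mathbf E_i=U_iV_i$ is given with a full-rank factorization and may be singular or rectangular. Symbols without an index denote stacked vectors and block diagonal matrices. The real matrix $\Gamma$ is arbitrary.

Each $\Phi_i$ is continuous and globally $\gamma$-Lipschitz in its first argument, and $\Phi_i(0,u_i(\cdot))$ is locally square integrable. Multipliers for the individual nonlinearities are absorbed into $G_i,\bar G_i,H_i$ and count as component data. In a trajectory, $Vx$ is locally absolutely continuous, the other signals are locally square integrable, and (1)–(2) hold almost everywhere.

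Let $v$ stand for $\frac{d}{dt}(Vx)$ and put $\xi=(x,v,w,\varphi,p)$. Define the linear map

$$
\rho(\xi)=\big(Uv-Ax-G\varphi-Bw-Fp,\;\; Cx+\bar G\varphi+Dw,\;\; p-\Gamma Kx\big).
$$

Along every trajectory, $\rho(\xi(t))=(0,y(t),0)$.

### 2.1 Filter Structure

A *library* assigns to each component model a *block*, which is a descriptor system that reads $y_i,u_i$ and produces $\hat z_i$. The block may depend on design constants common to all components. It may not depend on $\Gamma$ or on the other components.

The blocks communicate through $N_f$ *forward channels* and $N$ *backward channels*:

$$
p^{f,k}=\Gamma q^{f,k}\quad(1\le k\le N_f),\qquad q^{b,k}=\Gamma^Tp^{b,k}\quad(1\le k\le N). \tag{3}
$$

Block $i$ emits $q_i^{f,k},p_i^{b,k}$ and receives $p_i^{f,k},q_i^{b,k}$. As in the plant, the connections may close algebraic loops.

The block of a linear component is required to be a square, finite-dimensional, linear time-invariant descriptor system. Its order is unrestricted.

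A library *attains the level* $\bar\mu$ on a class of networks if, for every network in the class:

- the assembled filter is well posed and internally stable;
- $\|z-\hat z\|_{\mathcal L_2}\le\bar\mu\|w\|_{\mathcal L_2}$ when plant and filter start at rest.

For a linear network, the first item means that the pencil of the assembled filter is nonsingular on $\operatorname{Re}s\ge0$. For a nonlinear network, it means unique global solutions and exponential convergence of the error when $w=0$.

### 2.2 Disturbance Attenuation Level

Our benchmark is the centralized condition that some $\Pi\succ0$ satisfies

$$
2(Vx)^T\Pi v+|Lx|^2+\gamma^2|Hx|^2<\mu^2|w|^2+|\varphi|^2
\quad\text{for all }\xi\ne0\text{ with }\rho(\xi)=0. \tag{4}
$$

This is the usual strict LMI for a Lipschitz observer, restricted to errors that produce no innovation. It is therefore necessary for such a design, whatever the gains. For a linear state-space plant, elimination of the gains [16] shows that (4) is equivalent to the existence of a stable observer with gain below $\mu$.

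We need a quantitative form of (4). Fix $\sigma>0$, $\nu>0$ and $\theta\in(0,1)$, and set

$$
a^\pm(\xi)=\frac{\sigma Vx\pm v}{\sqrt{2\sigma}},\qquad
S(\xi)=\mu^2|w|^2+|\varphi|^2-|Lx|^2-\gamma^2|Hx|^2+\nu|\rho(\xi)|^2 .
$$

Note that $|a^+|_\Pi^2-|a^-|_\Pi^2=2(Vx)^T\Pi v$. For $c\ge1$, let $\mathcal N(c)$ be the class of networks for which the LMI

$$
I\preceq\Pi\preceq cI,\qquad |a^+(\xi)|_\Pi^2-\theta|a^-(\xi)|_\Pi^2<S(\xi)\quad\text{for all }\xi\ne0 \tag{5}
$$

has a solution. No structure is imposed on $\Pi$.

The parameter $\theta$ is a regional pole constraint, as in [17]. By (5), a disturbance-free mode $e^{st}$ of the linear part that produces no output satisfies $|\sigma+s|^2<\theta|\sigma-s|^2$. This is the disc with diameter $[-\beta,-\alpha]$, where

$$
\alpha\beta=\sigma^2,\qquad \kappa=\frac\beta\alpha,\qquad \theta=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .
$$

**Remark 1.** Multiplying all equations, measurements and port variables by $\tau$ leaves $\Gamma$ unchanged and has the same effect as replacing $\nu$ by $\tau^2\nu$. Replacing $(U,V)$ by $(U/\tau,\tau V)$ replaces $\Pi$ by $\Pi/\tau^2$. Thus $\nu$ and the bound $\Pi\succeq I$ only fix units.

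We use two standard lemmas.

**Lemma 1 (Finsler).** *Let $Q$ be a quadratic form, and let $\rho_\tau$ be linear maps depending continuously on $\tau$ in a compact set. If $Q$ is positive definite on every $\ker\rho_\tau$, then for all large $\nu$ the form $Q+\nu|\rho_\tau(\cdot)|^2$ is positive definite for every $\tau$.*

Otherwise, a limit of unit vectors would lie in some $\ker\rho_\tau$ and satisfy $Q\le0$.

**Lemma 2 (lossless realization).** *Every Blaschke product $g$ of degree $n$ can be written as*

$$
g(\lambda)=T_{00}+\lambda T_{01}(I-\lambda T_{11})^{-1}T_{10},\qquad
T=\begin{bmatrix}T_{00}&T_{01}\\T_{10}&T_{11}\end{bmatrix},
$$

*with $T$ unitary of size $n+1$.*

A single factor is realized by a $2\times2$ unitary matrix, and cascading preserves unitarity.

## 3 H∞ Filter Synthesis

The filter has a differential state $\hat m$ of the same dimension as $Vx$. It also has $N$ algebraic copies $\xi^k=(x^k,v^k,w^k,\varphi^k,p^k)$ of the plant variables. Only the last copy sees the measurement. The others take the place of the unknown matrix $\Pi$.

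Call $(a^0,\xi^1,\dots,\xi^{N-1})$ a *ladder* if

$$a^-(\xi^k)=a^{k-1},\qquad\text{where } a^k:=a^+(\xi^k),\quad 1\le k\le N-1.$$

Its endpoint is $a^{N-1}$, and its cost is

$$
\Lambda=(1-\theta)\sum_{k=0}^{N-1}|a^k|^2+\sum_{k=1}^{N-1}\theta^{N-k}S(\xi^k). \tag{6}
$$

Given vectors $b,\hat\varphi,y$, attach the last copy by $a^-(\xi^N)=a^{N-1}+b$, and put

$$
J=\Lambda+\mu^2|w^N|^2+|\varphi^N-\hat\varphi|^2+\nu|\rho(\xi^N)-(0,y,0)|^2. \tag{7}
$$

The linking relations determine $v^1,\dots,v^N$ component by component. So $J$ is an unconstrained quadratic function of $X=(a^0,(x^k,w^k,\varphi^k,p^k)_{k=1}^N)$. The filter is

$$
(\Sigma_F):\quad
\begin{aligned}
\dot{\hat m}&=\sqrt{\sigma/2}\,\big(a^+(\xi^N)-b\big), & 0&=\nabla_XJ,\\
b&=\sqrt{2\sigma}\,\hat m-a^+(\xi^N), & \hat\varphi&=\Phi(Hx^N,u),\qquad \hat z=Lx^N.
\end{aligned}
\tag{8}
$$

The gradient is taken with $b,\hat\varphi,y$ fixed.

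**Theorem 1.** *The filter (8) is assembled from a library with $N$ forward and $N$ backward channels. Block $i$ depends only on $\Sigma_i$ and on $\mu,\gamma,\sigma,\theta,\nu,N$. If*

$$c\,\theta^N\le1-\theta, \tag{9}$$

*then the following hold for every network in $\mathcal N(c)$.*

1. *The algebraic equations in (8) have a unique solution, globally Lipschitz in $(\hat m,y)$. The filter has a unique global solution for every $\hat m(0)$.*
2. *There is $W\succ0$ such that, along every trajectory and for all $t\ge0$,*
$$\int_0^t|z-\hat z|^2\le|Vx(0)-\hat m(0)|_W^2+\mu^2\int_0^t|w|^2 .$$
3. *If $w=0$, then $Vx-\hat m$ and $x-x^N$ tend to zero exponentially.*

*In particular, this library attains the level $\mu$ on $\mathcal N(c)$.*

**Proof.** *Step 1: modularity.* The only terms of $J$ that couple components are $\nu\theta^{N-k}|\ell^k|^2$, where $\ell^k=p^k-\Gamma Kx^k$.

Block $i$ emits $K_ix_i^k$ on forward channel $k$ and receives $(\Gamma Kx^k)_i$, so it can form $\ell_i^k$. It emits $\ell_i^k$ on backward channel $k$ and receives $(\Gamma^T\ell^k)_i$. The derivatives of $|\ell^k|^2$ with respect to $p_i^k$ and $x_i^k$ are $2\ell_i^k$ and $-2K_i^T(\Gamma^T\ell^k)_i$. Hence block $i$ can form its part of $\nabla_XJ$. The other equations in (8) are local.

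*Step 2: the ladder defines a positive form.* Let $\Pi$ solve (5). Then

$$\delta(\xi)=S(\xi)-|a^+(\xi)|_\Pi^2+\theta|a^-(\xi)|_\Pi^2$$

is positive definite. Substituting in (6) and telescoping gives

$$
\Lambda=\theta|a^{N-1}|_\Pi^2+\Big[(1-\theta)|a^0|^2-\theta^N|a^0|_\Pi^2\Big]+(1-\theta)\sum_{k=1}^{N-1}|a^k|^2+\sum_{k=1}^{N-1}\theta^{N-k}\delta(\xi^k). \tag{10}
$$

The bracket is nonnegative by (9). So $\Lambda$ is positive definite on the space of ladders, and $\Lambda\ge(1-\theta)|a^{N-1}|^2$. For $N=1$ both facts follow directly from (6).

The map $a^+$ is onto, so every vector is the endpoint of some ladder. The least cost of a ladder with endpoint $a$ is therefore a quadratic form $|a|_W^2$, with $W\succeq(1-\theta)I$.

*Step 3: this form is a certificate.* We claim that, for every $\xi$,

$$
|a^+(\xi)|_W^2+(1-\theta)\delta(\xi)\le|a^-(\xi)|_W^2+S(\xi). \tag{11}
$$

Take an optimal ladder with endpoint $a^-(\xi)$. In this step only, write $\xi^N=\xi$ and $a^N=a^+(\xi)$. Add $S(\xi)$ to (10) and drop the bracket:

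$$
|a^-(\xi)|_W^2+S(\xi)\ge|a^N|_\Pi^2+(1-\theta)\sum_{k=1}^{N-1}|a^k|^2+\sum_{k=1}^{N}\theta^{N-k}\delta(\xi^k).
$$

The shifted sequence $(a^1,\xi^2,\dots,\xi^N)$ is a ladder with endpoint $a^N$. Applying (10) to it and using $\Pi\succeq0$ gives

$$
|a^N|_W^2\le\theta|a^N|_\Pi^2+(1-\theta)\sum_{k=1}^{N}|a^k|^2+\theta\sum_{k=2}^{N}\theta^{N-k}\delta(\xi^k).
$$

The first right-hand side exceeds the second by at least

$$(1-\theta)\big(|a^N|_\Pi^2-|a^N|^2+\delta(\xi)\big).$$

Since $\Pi\succeq I$, this proves (11).

*Step 4: the least squares problem.* Minimizing (7) over the ladder, with the last copy fixed at $\xi$, leaves

$$
\bar J(\xi)=|a^-(\xi)-b|_W^2+\mu^2|w|^2+|\varphi-\hat\varphi|^2+\nu|\rho(\xi)-(0,y,0)|^2\ge0 .
$$

Let $\bar J_0$ be its quadratic part. By (11), there is $\eta\in(0,1]$ such that

$$
\bar J_0(\xi)\ge|a^+(\xi)|_W^2+|Lx|^2+\gamma^2|Hx|^2+\eta|\xi|^2. \tag{12}
$$

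Together with Step 2, this shows that $J$ is strictly convex. Thus $\nabla_XJ=0$ has a unique solution, linear in $(b,\hat\varphi,y)$, whose last copy $\xi^N$ minimizes $\bar J$. Consequently,

$$
\bar J(\xi)=\bar J(\xi^N)+\bar J_0(\xi-\xi^N)\quad\text{for all }\xi. \tag{13}
$$

*Step 5: well-posedness.* Put $y=0$ and $\xi=0$ in (13), and use (12):

$$
|a^+(\xi^N)|_W^2+\gamma^2|Hx^N|^2+\eta|\xi^N|^2\le|b|_W^2+|\hat\varphi|^2 .
$$

The linear map $(b,\hat\varphi)\mapsto(a^+(\xi^N),\gamma Hx^N)$ therefore strictly decreases the norm $(|\cdot|_W^2+|\cdot|^2)^{1/2}$ of every nonzero vector. In finite dimensions, its operator norm is below one.

Since $\Phi$ is $\gamma$-Lipschitz, the equations for $(b,\hat\varphi)$ in (8) form a fixed-point problem for a contraction, uniformly in $(\hat m,y,u)$. The fixed point is unique and globally Lipschitz in $(\hat m,y)$. So (8) reduces to a globally Lipschitz differential equation for $\hat m$, which proves item 1.

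*Step 6: the error.* Let $\xi(t)$ be a plant trajectory, and set

$$e=Vx-\hat m,\qquad e^+=a^+(\xi)-a^+(\xi^N),\qquad e^-=a^-(\xi)-b.$$

By (8), $e^++e^-=\sqrt{2\sigma}\,e$ and $e^+-e^-=\sqrt{2/\sigma}\,\dot e$. Hence $|e^+|_W^2-|e^-|_W^2=\frac{d}{dt}|e|_W^2$.

The trajectory satisfies the plant equations, so

$$\bar J(\xi)=|e^-|_W^2+\mu^2|w|^2+|\varphi-\hat\varphi|^2,\qquad |\varphi-\hat\varphi|\le\gamma|H(x-x^N)| .$$

Inserting this in (13) and using (12) gives

$$
\frac{d}{dt}|e|_W^2+|z-\hat z|^2+\eta\,Y^2\le\mu^2|w|^2,\qquad Y^2:=|\xi-\xi^N|^2+\bar J(\xi^N). \tag{14}
$$

Integration proves item 2.

Finally, $e^+=a^+(\xi-\xi^N)$ and $e^-=a^-(\xi-\xi^N)+(a^-(\xi^N)-b)$, while $|a^-(\xi^N)-b|_W^2\le\bar J(\xi^N)$. So $|e|$ and $|\dot e|$ are bounded by a constant times $Y$.

For $w=0$, (14) then gives exponential decay of $e$. It also gives $\eta Y^2\le2\|W\||e||\dot e|$, so $Y$ is bounded by a constant times $|e|$. This proves item 3.

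For a linear network, the zero trajectory is a plant trajectory. Items 1 and 3 then show that the pencil of the filter is nonsingular on $\operatorname{Re}s\ge0$. ∎

**Corollary 1.** *Suppose that a network satisfies the centralized condition (4) for given $\mu$ and $\gamma$. After a common rescaling of the $V_i$, there are $\sigma,\theta,\nu,N$ for which (8) has properties 1–3 with the same $\mu$ and $\gamma$.*

**Proof.** Fix any $\sigma>0$. By Lemma 1, the second inequality in (5) holds with $\theta=1$ for some $\nu$. It is strict, so it also holds for some $\theta<1$. Rescale as in Remark 1 to get $\Pi\succeq I$, take $c=\|\Pi\|$, and choose $N$ to satisfy (9). ∎

**Remark 2.** Block $i$ has differential order $\operatorname{rank}\mathbf E_i$ and $O(N)$ algebraic copies of the variables of $\Sigma_i$. Replacing a component changes only its own block, and the guarantee persists as long as the network remains in $\mathcal N(c)$. The filter does not test membership in this class. It is a DAE, so running it involves a network-wide algebraic loop with the sparsity of the plant.

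## 4 A Lower Bound on the Number of Channels

The ladder is memoryless. One might hope that blocks with richer dynamics could do the same work with fewer channels. The next theorem shows that they can save only an additive term.

**Theorem 2.** *Let a library have $N$ backward channels, any number $N_f$ of forward channels, and linear time-invariant blocks of any order for linear components. If it attains the level $\bar\mu$ on $\mathcal N(c)$, then*

$$\bar\mu\ge\mu\sqrt{c\,\theta^N/8}.$$

*The proof uses only stable linear networks with $\|\Gamma\|\le1$ and at most $4N+4$ components.*

The idea is to build a transmission line that, at one frequency, stops every signal the filter sends upstream but still passes the plant's signal downstream.

**Proof.** Rescaling $w$, take $\mu=1$. Put $r=\sqrt\theta$ and fix $r_0\in(0,r)$.

We may use complex connection matrices. Given such a $\Gamma$, take two copies of each component and connect them by

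$$\begin{bmatrix}\operatorname{Re}\Gamma&-\operatorname{Im}\Gamma\\ \operatorname{Im}\Gamma&\operatorname{Re}\Gamma\end{bmatrix}.$$

Both copies receive the same block. The unitary change of variables $(X_1\pm jX_2)/\sqrt2$ splits the plant and the filter into the complex network, with backward channels wired by $\Gamma^*$, and its conjugate. The real network lies in $\mathcal N(c)$ if the Hermitian form of (5) holds for $\Gamma$. Stability and the attenuation level pass from the real network to the complex one.

*Step 1: the test networks.* We use three kinds of components.

- A *cell* has one differential variable $m$, scalar ports and the equations
$$\dot m=-\sigma m+\sqrt{2\sigma}\,r_0p,\qquad q=\sqrt{2\sigma}\,m-r_0p .$$
Here $q$ is an algebraic variable. Thus $a^+=r_0p$, $a^-=q$, and the transfer function is $\lambda(s)=r_0(\sigma-s)/(\sigma+s)$.
- A *source* is static, with two outputs $(q_1,q_2)=(w_1,\pm w_1)/(r\sqrt2)$. There is one source model for each sign.
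- A *terminal* is static, with two inputs, and
$$y=Rp_1+\tfrac12w_2,\qquad z=Rp_2,\qquad R=\tfrac12r_0\sqrt c .$$

A *ring* is one cell with $p=\zeta q$, where $|\zeta|\le1$.

A *two-line network* has a source, a terminal and two identical lines of $N$ cells. Each line joins one source port to the corresponding terminal port by

$$(p^{\rm term},p^{\rm cells})=T\,(q^{\rm src},q^{\rm cells}),$$

with $T$ unitary. Its transfer function is $g(\lambda(s))$, with $g$ as in Lemma 2. All these networks are stable, because $|\lambda|\le r_0<1$ on $\operatorname{Re}s\ge0$.

We first verify (5) on $\ker\rho$. For a ring, take $\Pi=1$. The left side of (5) is then at most $-(\theta-r_0^2)|q|^2$, and $S=0$.

For a two-line network, let the subscripts $\Sigma$ and $\Delta$ denote the combinations $(\text{line 1}\pm\text{line 2})/\sqrt2$ and $(\text{line 1}\mp\text{line 2})/\sqrt2$, where the sign is that of the source. Then $q_\Sigma^{\rm src}=w_1/r$ and $q_\Delta^{\rm src}=0$. Let $\Pi$ equal $I$ on the $\Sigma$ cells and $cI$ on the $\Delta$ cells. Unitarity of $T$ gives

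$$
|a^+|_\Pi^2-\theta|a^-|_\Pi^2\le\frac{r_0^2}{\theta}|w_1|^2-cr_0^2|p_\Delta^{\rm term}|^2-(\theta-r_0^2)|q^{\rm cells}|^2 .
$$

When $y=0$, we have $\pm z=-\frac12w_2-\sqrt2Rp_\Delta^{\rm term}$. Hence

$$|z|^2\le\tfrac12|w_2|^2+cr_0^2|p_\Delta^{\rm term}|^2 .$$

Adding the two inequalities shows that the left side of (5) is below $|w|^2-|z|^2$, unless $w$ and $q^{\rm cells}$ vanish. In that case $\xi=0$.

The parameters $\zeta$ and $T$ range over compact sets. By Lemma 1 and Remark 1, one common rescaling of the component models puts all these networks in $\mathcal N(c)$. This rescaling multiplies $y$ by a constant and changes neither $\lambda$ nor the map from $w$ to $z$, so we suppress it. The library now fixes a block for each component model.

*Step 2: the modes of the cell block.* The ring with $\zeta=0$ shows that the pencil of the cell block is nonsingular on $\operatorname{Re}s\ge0$. The block therefore has a transfer matrix $M(s)$ without poles there:

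$$(q^f,p^b)=M(s)\,(p^f,q^b).$$

Stability of the filter on every ring gives

$$
d_s(\zeta):=\det\big(I-M(s)\operatorname{diag}(\zeta I_{N_f},\bar\zeta I_N)\big)\ne0\qquad(|\zeta|\le1,\ \operatorname{Re}s\ge0).
$$

Thus $d_s$ has winding number zero on the unit circle. On that circle, $\zeta^Nd_s(\zeta)$ equals the polynomial

$$
\chi_s(\zeta)=\det\big(\operatorname{diag}(I_{N_f},\zeta I_N)-M(s)\operatorname{diag}(\zeta I_{N_f},I_N)\big). \tag{15}
$$

So $\chi_s$ has no zero on the circle and exactly $N$ zeros $\zeta_1(s),\dots,\zeta_N(s)$ inside it, counted with multiplicity.

By the argument principle, the power sums of these zeros are contour integrals over the unit circle. Their symmetric polynomials are therefore holomorphic on $\operatorname{Re}s>0$ and continuous up to the imaginary axis.

*Step 3: a line that stops the filter's signals.* Fix $\omega\in\mathbb R$, and abbreviate $\zeta_k=\zeta_k(j\omega)$. By Lemma 2, choose $T$ to realize

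$$g_\omega(\lambda)=\prod_{k=1}^N\frac{\lambda-\bar\zeta_k}{1-\zeta_k\lambda}.$$

We claim that the filter's response from $y$ to $\hat z$ at $s=j\omega$ is the same for both signs of the source.

At each port, collect the channel signals into $\mathbf p=(p^f,p^b)$ or $\mathbf q=(q^f,q^b)$ in $\mathbb C^{N_f+N}$. Since $T$ is unitary, the wiring (3) of a line reads $\mathbf q=T^*\mathbf p$, where $T^*$ acts on the port index.

The equations of a cell block read $\mathbf Q\mathbf q+\mathbf P\mathbf p=0$, where $\mathbf Q+\zeta\mathbf P$ is the pencil in (15). By the Weierstrass canonical form, this pencil is equivalent to

$$\operatorname{diag}(I_{N_f}-\zeta Z_1,\ \zeta I_N-Z),$$

where $Z$ has eigenvalues $\zeta_1,\dots,\zeta_N$. Apply the corresponding change of channel coordinates at every port, and write $\mathbf p=(\mathbf p',\mathbf p'')$ and $\mathbf q=(\mathbf q',\mathbf q'')$. This change commutes with $T^*$. The cell equations become

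$$\mathbf q'=Z_1\mathbf p',\qquad \mathbf p''=Z\mathbf q''.$$

Because $\|T_{11}\|\le1$ and $Z$ has spectral radius below one, the double-primed equations of a line can be solved for any $\mathbf p''_{\rm term}$. Summing the Neumann series gives

$$
\mathbf q''_{\rm src}=g^\sharp(Z)\,\mathbf p''_{\rm term},\qquad
g^\sharp(\zeta)=\overline{g_\omega(\bar\zeta)}=\prod_{k=1}^N\frac{\zeta-\zeta_k}{1-\bar\zeta_k\zeta}.
$$

By the Cayley–Hamilton theorem, $g^\sharp(Z)=0$.

Now consider the equations of the terminal block together with $\mathbf p'=0$ at its two ports. Apart from the internal variables and equations of the block, there are $2(N_f+N)$ unknown port signals, $2N$ output equations and $2N_f$ added equations. The system is therefore square, and it does not involve the source.

Every solution of this system extends to a solution of the assembled filter. Indeed, set all primed signals to zero and solve for the double-primed signals on both lines. All signals at the source ports then vanish, so the variables of the source block can be set to zero.

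The assembled filter is nonsingular at $j\omega$. Hence the square system has only the zero solution when $y=0$, and so it is solvable for every $y$. The extension of this solution is the unique response of the filter. Thus $\hat z=fy$ at $j\omega$, with $f$ independent of the sign, as claimed.

The transfer function from $w_1$ to $z-\hat z$ at $j\omega$ equals

$$(\pm1-f)\,\frac{R}{r\sqrt2}\,g_\omega(\lambda(j\omega)).$$

One of $|1-f|$ and $|1+f|$ is at least one. Therefore

$$
\bar\mu\ge\frac{r_0}{r}\sqrt{\frac c8}\;\big|g_\omega(\lambda(j\omega))\big|\qquad\text{for every }\omega. \tag{16}
$$

*Step 4: at some frequency the plant's signal passes.* Define

$$
\Psi(s)=\prod_{k=1}^N\frac{r_0^2-\zeta_k(s)\lambda(s)}{1-\zeta_k(s)\lambda(s)} .
$$

By Step 2 and the bound $|\zeta_k\lambda|\le r_0$, this function is bounded and holomorphic on $\operatorname{Re}s>0$, and continuous up to the axis. Since $\lambda(\sigma)=0$, we have $\Psi(\sigma)=r_0^{2N}$. The maximum principle for bounded functions on a half-plane gives

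$$\sup_\omega|\Psi(j\omega)|\ge r_0^{2N}.$$

On the axis, $r_0^2=\lambda\bar\lambda$, so $|r_0^2-\zeta_k\lambda|=r_0|\lambda-\bar\zeta_k|$. Hence $|\Psi(j\omega)|=r_0^N|g_\omega(\lambda(j\omega))|$, and

$$\sup_\omega|g_\omega(\lambda(j\omega))|\ge r_0^N .$$

Insert this in (16) and let $r_0\uparrow r$. ∎

**Corollary 2.** *Let $N^*(c)$ be the least number of backward channels with which a library, in the sense of Section 2.1, attains the level $\mu$ on $\mathcal N(c)$. Then*

$$
\frac{\ln c-\ln8}{\ln(1/\theta)}\le N^*(c)\le\left\lceil\frac{\ln c+\ln\frac1{1-\theta}}{\ln(1/\theta)}\right\rceil .
$$

*In particular, $N^*(c)\sim\frac14\sqrt\kappa\,\ln c$ when $\kappa\to\infty$ and $\ln c/\ln\kappa\to\infty$.*

**Proof.** Combine Theorems 1 and 2. For the last statement, use $\ln(1/\theta)\sim1-\theta\sim4/\sqrt\kappa$. ∎

**Remark 3.** Accepting a level $k$ times the centralized one lowers the bound of Theorem 2 by only $2\ln k/\ln(1/\theta)$ channels. No library with finitely many backward channels stays within a fixed factor of $\mu$ on $\bigcup_c\mathcal N(c)$.

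## 5 Illustrative Example

Take $\kappa=100$, so that $\theta=81/121$. Corollary 2 gives the following counts, which hold for networks of any size.

| Condition number $c$ | Channels necessary | Channels sufficient |
|---|---|---|
| $10^2$ | 7 | 15 |
| $10^4$ | 18 | 26 |
| $10^8$ | 41 | 49 |

The two-line network also shows why it matters that $\Pi$ may be dense. Take $\mu=1$, $c=10^4$ and $r_0$ close to $9/11$. Let each line be a plain chain of $n=5$ cells, so that $g(\lambda)=\lambda^n$. Without a filter, the gain from $w_1$ to $z$ is

$$h=\frac{Rr_0^n}{r\sqrt2}\approx13 .$$

Suppose that (4) holds at a level $\mu_0$ with a Lyapunov function having one term per component. Let $\pi_1,\dots,\pi_n$ be its weights on the second line. Testing (4) on the output of one cell at a time, and then on $w_1$, gives

$$\pi_n>R^2,\qquad \pi_k>r_0^2\pi_{k+1},\qquad \mu_0^2>\frac{r_0^2\pi_1}{2r^2}.$$

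Hence $\mu_0>h$, so such a certificate cannot improve on $\hat z=0$.

The matrix $\Pi$ of Section 4 couples the two lines and certifies the level $1$. By Theorem 1, the modular filter with $N=26$ attains this level, although no block knows that the two lines are alike.

## 6 Conclusions and Future Research Directions

For networks of Lipschitz descriptor components, the performance certified by the centralized LMI with fixed multipliers can be reached by blocks built from the component models alone. The price is a number of channels that depends on the pole region and on the conditioning of the certificate, but not on the size of the network. For linear time-invariant blocks wired by copies of $\Gamma$ and $\Gamma^T$, that price is determined up to an additive term independent of $c$.

Three questions remain open.

**Parametric uncertainty.** Uncertain terms such as $\Delta A$ in [1], or an uncertain mass matrix, can be included in $w$, but we claim no optimality for that treatment. Matching the robust LMI would also require a modular certificate for the plant itself, and a local choice of multipliers.

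**Other pole regions.** The factor $\sqrt\kappa$ is necessary for the disc. For stiff but well-damped networks, ladders with several values of $\sigma$ may need fewer channels.

**Richer blocks.** Theorem 2 does not cover time-varying or nonlinear blocks for linear components, or blocks that know their own entries of $\Gamma$. It is unknown how much these can save.
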